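# Recognizing the "Hot Start" of the Modified Barrier Function Method Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract:**

We consider the Modified Barrier Function (MBF) method for Linear Programming (LP), with exact maximization and unit starting multipliers. By its "hot start" we mean the step from which on Newton's method with unit step size, started at the previous maximizer, converges quadratically to the next one. We ask whether this moment can be recognized.

For every prescribed rational penalty parameter, it is PSPACE-hard to decide whether the "hot start" of a nondegenerate dual pair LP has occurred by the third step.

From a suitably padded quantified Boolean formula with $N$ variables we construct an LP of size polynomial in $N$. If the formula is false, Newton's method converges quadratically at every step from the third on. If it is true, this regime lasts at least until step $2^N$ and is then lost $2^N$ times.

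If we require only that the primal LP have a unique solution, a single LP has this behavior for all sequences of penalty parameters $k_s\ge1$.

It follows from the construction that approximating a linear function of the MBF iterate, whose index is given in binary, is PSPACE-hard for nondegenerate LP.

**Keywords:** Modified Barrier Functions, "hot start", Newton's method, nondegeneracy, PSPACE

## 1. Introduction

Polyak [12], [13] introduced the MBF method, which updates Lagrange multipliers and can keep the penalty parameter fixed. In [12] he analyzed it for nondegenerate dual pairs LP and singled out the "hot start". After this moment each maximizer lies in the Newton area of the next subproblem, so every multiplier update is cheap.

His analysis requires the penalty parameter to exceed a threshold that depends on a condition number, and thus on the unknown solution. He also reports that the "hot start" was observed on practically all test problems, and states that his main results persist when only one problem of the dual pair has a unique solution.

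This suggests a question. Suppose that the penalty parameter has been chosen and that full Newton steps have worked for a long time. Can one tell from the data whether they will work forever?

We prove that this is PSPACE-hard to decide, even for nondegenerate LP (Theorem 2). The two cases in the reduction are far apart. In one, all steps from the third on have quadratic convergence. In the other, the first Newton step leaves the domain of the MBF at $2^N$ different updates, where the LP has size polynomial in $N$. If only the primal solution is unique, increasing the penalty parameter does not help (Theorem 3). Both results concern the exact MBF sequence started from unit multipliers.

Convergence for an arbitrary fixed parameter was studied by Jensen and Polyak [6] and, for LP without nondegeneracy, by Powell [14]. The "hot start" was studied for quadratic programming in [10]. Laude [9] keeps the subproblems of related multiplier methods in the Newton area by controlling the step size. These works give sufficient conditions for good behavior and do not consider the cost of recognizing it.

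The closest results in spirit are the hardness theorems for the path of the simplex method (see [1], [4], [5]) and for online gradient descent [3]. They use pivoting rules or a changing sequence of losses. The MBF method uses neither: it repeats one analytic map.

The Classical Barrier Function (CBF) trajectory may make exponentially many turns [2]. Nevertheless, its point with a given parameter can be approximated in polynomial time (see [11]). Unless P = PSPACE, the MBF trajectory does not have this property.

The reduction rests on one observation. An MBF step for the constraints $x\le a_i$ forms a nonlinear average of the $a_i$, and this averaging is not associative. The discrepancy between averaging in one stage and in two stages accumulates in the multipliers, and it can be read out as the integral of an input signal.

We combine this with two known devices. One is repeated folding, as in the Klee–Minty cube [8]. The other is Kawamura's [7] evaluation of quantifiers by layers of integration, in which every computation is later undone.

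## 2. The "Hot Start" of the Dual MBF Method

Let $A$ be an $m\times n$ matrix of rank $m$. We consider the primal problem $\min\{(p,y)\mid Ay=q,\ y\ge0\}$ and the dual problem

$$\max\{(q,v)\mid r(v)=p-A^Tv\ge0\}.\tag{1}$$

We assume that the optimal set of (1) is nonempty and bounded. The pair is *nondegenerate* if exactly $m$ constraints are active at a solution of (1), their columns are independent, and their multipliers are positive. Throughout, $\|\cdot\|=\|\cdot\|_\infty$.

The MBF for (1) is

$$P(v,y,k)=(q,v)+k^{-1}\sum_i y_i\ln(kr_i(v)+1),\qquad v\in V_k=\{v\mid kr_i(v)+1>0\ \ \forall i\}.$$

For $y>0$ it has a unique maximizer. The dual MBF method [12, Section 8] starts with $y^0=e=(1,\dots,1)$ and sets

$$v^{s+1}=\operatorname{argmax}P(\cdot,y^s,k_s),\qquad y_i^{s+1}=y_i^s/(k_sr_i(v^{s+1})+1).\tag{2}$$

The optimality condition gives

$$Ay^s=q,\quad y^s>0\qquad(s\ge1).\tag{3}$$

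For $s\ge1$ let $z_0=v^s,z_1,z_2,\dots$ be the iterates of Newton's method with unit step size for $P(\cdot,y^s,k_s)$. Following Smale's notion of an approximate zero [15], we call step $s$ *hot* if all $z_l\in V_{k_s}$ and

$$\|z_l-v^{s+1}\|\le2^{1-2^l}\|z_0-v^{s+1}\|,\qquad l\ge0.$$

We call it *cold* if $z_0\in V_{k_s}$ and $z_1\notin V_{k_s}$. The *"hot start"* $s_0$ is the least index from which on all steps are hot.

First we note that convergence alone makes $s_0$ finite. See [6], [14] for convergence of (2).

**Theorem 1.** If $k_s=k$ is fixed and $v^s$ converges to a feasible point, then $s_0<\infty$.

**Proof.** Let $\hat v=v^{s+1}$ and $z\in V_k$. Put $\xi=kr(z)+e$, $\hat\xi=kr(\hat v)+e$, $h=\xi-\hat\xi=kA^T(\hat v-z)$ and $D=\operatorname{diag}(y_i^s/\xi_i^2)$. With componentwise operations,

$$P'_v(z)=AD(h+h^2/\hat\xi),\qquad P''_{vv}(z)=-kADA^T.$$

So the Newton successor of $z$ satisfies

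$$z^+-\hat v=k^{-1}(ADA^T)^{-1}AD\,(h^2/\hat\xi).$$

The matrices $(ADA^T)^{-1}AD$ are bounded uniformly over all positive diagonal $D$ (see [16], [18]). For large $s$ we have $\hat\xi\ge e/2$. Hence a ball about $\hat v$ of fixed radius lies in $V_k$, and on it $\|z^+-\hat v\|\le\mathrm{const}\,\|z-\hat v\|^2$ with a constant independent of $s$. Since $v^{s+1}-v^s\to0$, all late steps are hot. ∎

## 3. Circuits with Integration

In this section we encode a formula

$$\Phi=\mathsf Q_Nb_N\cdots\mathsf Q_1b_1\ \varphi(b_1,\dots,b_N),\qquad \mathsf Q_j\in\{\exists,\forall\},$$

with $\varphi$ in conjunctive normal form, by a function of one real variable. Deciding the truth of $\Phi$ is PSPACE-complete [17]. By adding unused variables we assume that $\varphi$ has at most $N$ literals and that $N$ exceeds a sufficiently large absolute constant.

A number is *moderate* if it is at most $2^{\mathrm{poly}(N)}$, for a polynomial that does not depend on $\Phi$.

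A *circuit* is a list of functions of $t\ge0$ beginning with $t$. Each later function is a linear combination of earlier ones with dyadic coefficients, the absolute value of an earlier one, or its integral over $[0,t]$, which we denote by $\int$. Minima, maxima and positive parts are then available. So is

$$\operatorname{clip}(\rho,f)=\max\{-f,\min\{\rho,f\}\}\qquad(f\ge0).$$

Let $\beta$ be the cubic B-spline. It equals $\frac23-t^2+\frac12|t|^3$ for $|t|\le1$ and $\frac16(2-|t|)_+^3$ for $|t|\ge1$. We have $|\beta|,|\dot\beta|,|\ddot\beta|\le2$ and

$$\beta(-1)=\tfrac16,\qquad\beta(-\tfrac12)=\tfrac{23}{48},\qquad\dot\beta\ge\tfrac12\ \text{ on }[-1,-\tfrac12].\tag{4}$$

Put $B=4^{N+1}$ and $T=2^{10N}$.

**Assertion 1.** One can construct in polynomial time a circuit that ends with two successive integrations and whose last function on $[0,T]$ is

$$F(t)=0\ \text{ if }\Phi\text{ is false},\qquad F(t)=\sum_{l\ge1}\beta(t-lB)\ \text{ if }\Phi\text{ is true}.$$

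**Proof.** We have $t^2=2\int t$, and $6\int(t-t^2)_+$ equals $1$ for $t\ge1$. So constants are available on $[1,T]$.

The function $D_i(t)=\operatorname{dist}(t,2^i\mathbb Z)$ equals $|t|$ for $|t|\le2^{i-1}$, and $D_{i-1}=\min\{D_i,2^{i-1}-D_i\}$. Let $B_j=4^{j+1}$. On $[1,T]$, circuits of polynomial size therefore compute

$$\Lambda_j=\big(1-\operatorname{dist}(t-B_j/2,B_j\mathbb Z)\big)_+,\qquad\rho_j=\operatorname{dist}(t,B_j\mathbb Z)-B_j/4,\qquad\bar\rho_j(t)=\rho_j(t+B_j/4).$$

Taking the minimum with $(t^2-t)_+$ makes $\Lambda_j$ correct, namely zero, on $[0,1]$ as well. It changes nothing for $t\ge1$, where $\Lambda_j\le t-1$. The values on $[0,1]$ of the other waves, and of the constants, will not matter.

Call $[lB_j,(l+1)B_j]$ a $j$-block. The function $\Lambda_j$ has one pulse of area one at the center of each $j$-block. For $j\ge1$ a $j$-block consists of four $(j-1)$-blocks, to which we assign $b_j=0,1,1,0$. On them $\rho_j$ has signs $-,+,+,-$, and $\bar\rho_j$ has signs $+,+,-,-$. Also $|\rho_j|\ge1$ on the support of $\Lambda_0$, and $|\bar\rho_j|\ge1$ on the support of $\Lambda_{j-1}$.

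Let $\varphi_j(b_{j+1},\dots,b_N)\in\{0,1\}$ be the value of $\mathsf Q_jb_j\cdots\mathsf Q_1b_1\varphi$. We construct $\Pi_j=\varphi_j\Lambda_j$ by induction.

Replace $b_j,\neg b_j,\wedge,\vee$ in $\varphi$ by $\rho_j,-\rho_j,\min,\max$, and call the result $\hat\varphi$. Then $\Pi_0=(\min\{\Lambda_0,\hat\varphi\})_+$.

Given $\Pi_{j-1}$, put $S_j=\int\operatorname{clip}(\bar\rho_j,\Pi_{j-1})$. On a $j$-block the integrand has four pulses, with signed areas

$$\varphi_{j-1}(0,\cdot),\quad\varphi_{j-1}(1,\cdot),\quad-\varphi_{j-1}(1,\cdot),\quad-\varphi_{j-1}(0,\cdot).$$

So $S_j\ge0$, and $S_j$ vanishes at the ends of the block. On the support of $\Lambda_j$ it equals $\varphi_{j-1}(0,\cdot)+\varphi_{j-1}(1,\cdot)$. Thus $\Pi_j=\min\{\Lambda_j,S_j\}$ if $\mathsf Q_j=\exists$, and $\Pi_j=\min\{\Lambda_j,(S_j-1)_+\}$ if $\mathsf Q_j=\forall$.

Finally, let $D=\operatorname{dist}(t,B\mathbb Z)$ and $\rho=\min\{3D-2,(2-D)_+\}=\sum_{l\in\mathbb Z}\ddot\beta(t-lB)$. If $\Phi$ is false, then $\int\Pi_N=0$. Otherwise $\int\Pi_N$ is zero up to $B/2-1$ and at least one after $B/2+1$, and $\rho=0$ between these points. So $F=\int\!\int\operatorname{clip}(\rho,2\int\Pi_N)$ is as required. ∎

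## 4. Networks of Constraints

In this section we study the MBF step for small groups of constraints, neglecting the influence of later groups on earlier ones.

A *cell* with output $x$ and inputs $a_i$ is the group of constraints $x\le a_i$. Let $\tau>0$ and $\xi_i=1+\tau(a_i-x)$. Suppose that the inputs are frozen and $x$ is maximized. The MBF step with parameter $\tau$ and multipliers $\pi_i$ of sum one, which we call *weights*, is

$$G:=\tau^{-1}\Big(\sum_i\pi_i/\xi_i-1\Big)=0,\qquad\pi_i^+=\pi_i/\xi_i.$$

With $\chi(d)=d^2/(1-\tau d)$ we have

$$G=x-\sum_i\pi_ia_i+\tau\sum_i\pi_i\chi(x-a_i).\tag{5}$$

A *network* is a list of elements of two kinds.

- A *switch* has one variable $x$. It is a cell with inputs $(-a,a)$.
- A *module* with parameter $0<\varepsilon\le1/32$ has three variables $x,x',u$ and three cells. The first has output $x$ and inputs $(-\varepsilon,\varepsilon,g,g)$. The second has output $x'$ and inputs $(-\varepsilon,\varepsilon)$. The third has output $x''=x+\tau u$ and inputs $(x',g)$.

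Here $a$ and $g$ are affine functions, independent of $\tau$, of the variables of earlier elements. Let $w$ be the vector of all variables.

We define a box $\mathcal B$ recursively. Module variables are bounded in absolute value by $1$, and a switch variable by the maximum of $|a|$ on the preceding box. We require

$$|g|\le\varepsilon/4\ \text{ on }\mathcal B\text{ for every module.}\tag{6}$$

The *rest point* $w^*\in\mathcal B$ is the point where each output equals its smallest input. There $x=-|a|$ for a switch, and $x=x'=-\varepsilon$, $u=0$ for a module.

Our networks have binary size polynomial in $N$. Below, $C$ and the constants in $O(\cdot)$ are moderate and independent of $\tau$ and of the step number. In the end we take $\tau=4^{-N^d}$, with a fixed integer $d$ so large that $C\tau^{1/2}$ is small for each of the finitely many such constants.

**States.** The *state* $\zeta$ records the weights of all cells. For a switch we use the coordinate $\omega=\ln(\pi_2/\pi_1)$.

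In a module the two copies of $g$ always have equal weights, and we merge them. Then $(a_1,a_2,a_3)=(-\varepsilon,\varepsilon,g)$, and the first cell has weights $\pi\in\mathbb R^3$. Let $\pi',\pi''$ be the weights of the other two cells, and put $\tilde\pi=(\pi''_1\pi'_1,\ \pi''_1\pi'_2,\ \pi''_2)$. The coordinates of the module are defined by

$$\omega_i=\ln(\pi_i/\pi_1),\qquad\omega_i+\tau\lambda_i=\ln(\tilde\pi_i/\tilde\pi_1),\qquad i=2,3.$$

Put $\lambda_1=0$ and $\bar\omega=\max\{\omega_2,\omega_3\}$. Let $Z$ be the convex set of states with $\bar\omega+\|\lambda\|\le1$ in every module.

Let $\zeta^\circ$ be the state with equal weights within each cell. It has $\omega=(0,\ln2)$ and $\lambda=0$ in each module, so it is interior to $Z$.

**Equations.** In each module we replace the third function $G''$ by $(G''+\pi''_1G'-G)/\tau$. With $\kappa=(\tilde\pi-\pi)/\tau$, formula (5) shows that the new function is

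$$u-\sum_i\kappa_ia_i+\Big[\pi''_1\chi(x''-x')+\tilde\pi_3\chi(x''-g)+\sum_{i\le2}\tilde\pi_i\chi(x'-a_i)-\sum_i\pi_i\chi(x-a_i)\Big].\tag{7}$$

Let $H(w,\zeta,\tau)$ be the resulting system for the whole network.

All derivatives of positive order of the map $\omega\mapsto\pi(\omega)$ of a module are $O(e^{\bar\omega})$, and

$$\kappa=\int_0^1D\pi(\omega+\vartheta\tau\lambda)\lambda\,d\vartheta.$$

For $\zeta\in Z$ and $\tau\le1/2$, the entries of $\omega+\vartheta\tau\lambda$ are at most $1-\|\lambda\|/2$. The resulting exponential factor absorbs all powers of $\lambda$. Therefore $H$ extends smoothly to $\tau=0$. Its derivatives of order at most two in $(w,\zeta,\tau)$ are $O(1)$ for $w$ within distance one of $\mathcal B$, $\zeta\in Z$ and $0\le\tau\le1/C$.

**Updates.** In a module put $\phi_i=(a_i-x')(x'-x'')$ for $i=1,2$, and $\phi_3=0$. Dividing each weight by its $\xi$ divides $\pi_i$ by $\xi_i$ and $\tilde\pi_i$ by $\xi_i+\tau^2(\phi_i-u)$. Renormalizing the weights of each cell affects only $\lambda_3$, which changes by $\tau^{-1}\ln(1+\tau G')$. So, if all $G=O(\eta)$ at $w$ with $\eta\le1$, the new state is

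$$\zeta^+=\zeta+\tau f(w,\tau)+O(\eta).\tag{8}$$

The map $f$ has derivatives of order at most two that are $O(1)$. At $\tau=0$ its $\omega_i$-component is $a_1-a_i$ and its $\lambda_i$-component is $\phi_1-\phi_i$.

**Assertion 2.** Let $\zeta\in Z$ and let $\tau\le1/C$ be small enough. The following statements hold.

1) $H(\cdot,\zeta,0)$ has a unique zero $X(\zeta,0)$, and it lies in $\mathcal B$. It is given by

$$x=\sum\pi_ia_i,\qquad x'=\sum\pi'_ia_i,\qquad u=\sum\pi_i\lambda_i(a_i-x),\tag{9}$$

and $|u|\le8\varepsilon e^{\bar\omega/2}$.

2) On a ball of radius $1/C$ about $X(\zeta,0)$ we have $\|H_w^{-1}\|\le C$. The map $H(\cdot,\zeta,\tau)$ has a zero $X(\zeta,\tau)$ there, whose derivatives of order at most two are $O(1)$. A map that differs from $H(\cdot,\zeta,\tau)$ on this ball by at most $\eta\le\tau$, together with its first derivatives, has a zero $X(\zeta,\tau)+O(\eta)$.

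3) Let $\Psi(\zeta,\tau)=f(X(\zeta,\tau),\tau)$. If $\zeta^+=\zeta+\tau\Psi(\zeta,\tau)+O(\tau^2)$, then $\bar\omega+\|\lambda\|$ decreases by at least $\varepsilon\tau/4$ in every module. In particular, $\zeta^+\in Z$.

4) Suppose that two sequences in $Z$ start within $O(\eta)$ of each other and both satisfy $\zeta^+=\zeta+\tau\Psi(\zeta,\tau)+O(\tau\eta)$. Then they stay within $O(\eta)$ for $2T/\tau$ steps.

**Proof.** 1) At $\tau=0$ the system is triangular and $\tilde\pi=\pi$. Formula (5) gives $x$ and $x'$. Since $x'$ is the $\pi'$-mean of $a_1,a_2$,

$$\sum_{i\le2}\pi_i\big[(x-a_i)^2-(x'-a_i)^2\big]=(\pi_1+\pi_2)(x-x')^2.$$

So the bracket in (7) vanishes. Also $\kappa_i=\pi_i(\lambda_i-\sum_l\pi_l\lambda_l)$, which proves (9).

If the earlier variables lie in their box, then (6) gives $|x|,|x'|\le\varepsilon$ in a module. It also gives

$$|u|\le4\varepsilon(1-\bar\omega)e^{\bar\omega}\le\min\{4\varepsilon,\,8\varepsilon e^{\bar\omega/2}\}.$$

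For a switch $|x|\le|a|$. Induction yields $X(\zeta,0)\in\mathcal B$.

2) At $\tau=0$ the matrix $H_w$ is triangular with unit diagonal. It has polynomial dimension and moderate entries, so its inverse is moderate. The statement follows from the derivative bounds on $H$, by the contraction principle and implicit differentiation.

3) At $\tau=0$ the $\omega$-components of $\Psi$ in a module are at most $-3\varepsilon/4$. Its $\lambda$-components are at most $8\varepsilon^2\le\varepsilon/4$ in absolute value. The remaining terms change $\zeta^+$ by $O(\tau^2)$.

4) Order the coordinates by elements, with $\omega$ before $\lambda$. At $\tau=0$ each component of $\Psi$ depends only on strictly earlier coordinates. Its other partial derivatives are therefore $O(\tau)$. Let $\Delta_i$ be the largest difference in coordinate $i$ during the $2T/\tau$ steps. Summing over the steps and using the convexity of $Z$, we obtain

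$$\Delta_i\le C\Big(\eta+\sum_{l<i}\Delta_l+\tau\max_l\Delta_l\Big).$$

There are polynomially many coordinates, so induction gives $\max\Delta_l\le C'(\eta+\tau\max\Delta_l)$ with $C'$ moderate. The last term is absorbed when $C'\tau\le1/2$. ∎

Let $\zeta(t)$ solve $\dot\zeta=\Psi(\zeta,0)$ with $\zeta(0)=\zeta^\circ$. By the proof of 3) it stays in $Z$. We call $w(t)=X(\zeta(t),0)$ the *limit trajectory*.

**Assertion 3.** On the limit trajectory a switch satisfies $x=-a\tanh\int a$. A module satisfies

$$u=\varepsilon^2\frac d{dt}\big(\mu(E)\,h\big),\tag{10}$$

where

$$\mu(E)=\frac1{1+e^{-E}},\qquad E=\ln\cosh\varepsilon t+\int g,\qquad h=\int\ln(2\mu(E))\operatorname{sech}^2\varepsilon t .$$

**Proof.** The weights $\pi_i(t)$ are proportional to $\pi_i(0)\exp(-\int a_i)$. This gives the first formula. In a module it gives $x'=-\varepsilon\tanh\varepsilon t$ and $\pi_1+\pi_2=\mu(E)$.

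From $\dot\pi_i=\pi_i(x-a_i)$ we get $\dot\mu=\mu(x-x')$, so $\int(x-x')=\ln2\mu$. For $i=1,2$, integration by parts gives

$$-\int\phi_i=(a_i-x')\ln2\mu-\varepsilon^2h.$$

Adding a common term to all $\lambda_i$ does not change (9). Hence

$$u=\sum_{i\le2}\pi_i(a_i-x)\big[(a_i-x')\ln2\mu-\varepsilon^2h\big]=\mu\,(\varepsilon^2-x'^2)\ln2\mu+\varepsilon^2\dot\mu h.$$

Since $\varepsilon^2-x'^2=\varepsilon^2\operatorname{sech}^2\varepsilon t$, this is (10). ∎

## 5. Simulation of Circuits by Networks

A *signal* $\gamma$ is an affine function of $w$. We write $\gamma(t)$ for its value on the limit trajectory, and $\Gamma=\int\gamma$.

Let $W\ge1$ be the least power of two that bounds $|\gamma|$ on $\mathcal B$, and let $\delta=\varepsilon^3/W$. We append two modules with parameter $\varepsilon$, with inputs $g=\delta\gamma$ and $g=0$. Both satisfy (6). If $u$ and $u^0$ are their last variables, we define the signal

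$$\mathcal I_\varepsilon\gamma=4(u-u^0)/(\varepsilon^2\delta).$$

It is bounded on the enlarged box by $8W\varepsilon^{-5}$. In this section $c$ denotes absolute constants.

**Assertion 4.** Let $S\ge1$, and let $|\gamma|,|\dot\gamma|\le R\le1/\varepsilon$ on $[0,S]$. Then on $[0,S]$:

1) $|\mathcal I_\varepsilon\gamma|\le cS^3R$;

2) if $\varepsilon S\le1$, then $|\mathcal I_\varepsilon\gamma-\Gamma|+\big|\frac d{dt}\mathcal I_\varepsilon\gamma-\gamma\big|\le c\varepsilon^2S^4R$.

**Proof.** Put $g=\vartheta\gamma$ in the formulas for $E$ and $h$. By (10), $\mathcal I_\varepsilon\gamma$ is the mean over $\vartheta\in[0,\delta]$ of $4\dot U$, where

$$U=\partial_\vartheta(\mu h)=\mu(1-\mu)\Gamma h+\mu\int(1-\mu)\,\Gamma\operatorname{sech}^2\varepsilon t.$$

Note that $|\vartheta\gamma|,|\vartheta\dot\gamma|\le\varepsilon^2$ and $|\ln2\mu(E)|\le|E|$.

1) We have $|\dot E|\le2$, $|\dot h|\le2S$, $|h|\le S^2$ and $|\Gamma|\le RS$. Differentiating $U$ gives the bound.

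2) We use the norm $[f]=\sum_{i=0}^2S^i\sup_{[0,S]}|f^{(i)}|$. It satisfies $[f_1f_2]\le c[f_1][f_2]$ and $[\int f]\le cS[f]$.

Put $\alpha=\varepsilon^2S^2\le1$. Then $[E]$, $[\mu-\frac12]$ and $[\operatorname{sech}^2\varepsilon t-1]$ are at most $c\alpha$. Also $[h]\le c\alpha S$ and $[\Gamma]\le3RS^2$. Hence $[4U-\int\Gamma]\le c\alpha RS^3$. The bounds on the first two derivatives contained in this inequality give 2). ∎

**Assertion 5.** One can construct from $\Phi$, in polynomial time, a network and a signal $\theta=\mathcal I_{\varepsilon_0}\gamma$ with $\varepsilon_0=2^{-9N}$, such that:

1) every switch has $a(w^*)\ne0$;

2) if $\Phi$ is false, then $|\theta(t)|\le1/100$ on $[0,T]$;

3) if $\Phi$ is true, then $|\theta-F|\le1/100$ and $|\dot\theta-\dot F|\le1/100$ on $[0,2^{4N}]$.

**Proof.** To each function $f$ of the circuit in Assertion 1 we attach a signal $\gamma_f$ whose integral approximates $f$. Let $K$ and $1/\varepsilon$ be powers of two, to be chosen below.

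- To $t$ we attach the constant $1$.
- To a linear combination we attach the same combination of signals.
- To $\int f$ we attach $\mathcal I_\varepsilon\gamma_f$.
- For $|f|$ we append a switch with $a=K\gamma_f+\iota$, where $\iota\in\{0,1\}$ is chosen so that $a(w^*)\neq0$. We attach the signal $-x/K$.

In the last case the integral of the new signal is $K^{-1}\ln\cosh(K\Gamma_f+\iota t)$ by Assertion 3. On $[0,T]$ it is within $(T+1)/K$ of $|\Gamma_f|$.

Let $\Delta,R_0,R_1$ bound $|\Gamma_f-f|$, $|\gamma_f|$, $|\dot\gamma_f|$ on $[0,T]$ for the functions treated so far. Suppose for the moment that the error in Assertion 4, 2) is at most $1/K$ for each integration.

A linear combination multiplies the three bounds by a moderate factor. For an absolute value the new signal has the bounds

$$\Delta+(T+1)/K,\qquad R_0+1,\qquad R_1+K(R_0+1)^2.$$

For an integration it has the bounds

$$T(\Delta+1/K),\qquad TR_0+1,\qquad R_0+1.$$

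So throughout the circuit $\Delta\le C_1/K$ and $R_0,R_1\le C_1K$, with a moderate $C_1\ge1$ independent of $K$ and $\varepsilon$.

Choose a moderate $K\ge3C_12^{40N}$. Then choose a moderate $1/\varepsilon\ge\max\{T,C_1K\}$ with $c\varepsilon^2T^4C_1K\le1/K$. Assertion 4 now justifies the supposition, gate by gate.

Each gate multiplies the bounds on the box by a moderate factor, so the network has polynomial size. The rest point is computed along with it, and 1) holds.

The last two gates integrate $\ddot F$ and $\dot F$. Therefore $\gamma=\gamma_F$ satisfies on $[0,T]$

$$|\gamma-\dot F|,\ |\dot\gamma-\ddot F|\le\Delta+2/K\le2^{-40N}.$$

If $\Phi$ is false, Assertion 4, 1) with $S=T$ gives $|\theta|\le c2^{-10N}$. If $\Phi$ is true, Assertion 4, 2) with $S=2^{4N}$ and $R=3$ bounds both errors in 3) by $c2^{-2N}$. Since $N$ is large, 2) and 3) follow. ∎

## 6. The Basic Theorem

**Theorem 2.** Let $k>0$ be rational. From a formula $\Phi$ as in Section 3 one can construct in polynomial time a nondegenerate dual pair LP with rational data, for which method (2) with $y^0=e$ and $k_s=k$ has the following properties.

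1) If $\Phi$ is false, every step $s\ge3$ is hot.

2) If $\Phi$ is true, steps $3,\dots,2^N$ are hot. They are followed by $2^N$ cold steps, any two of which are separated by at least $2^N$ consecutive hot steps.

In particular, it is PSPACE-hard to decide whether $s_0\le3$ for a nondegenerate dual pair LP.

**Proof.** Dividing $A,p,q$ by $k$ turns an instance for parameter $1$ into an instance for parameter $k$ with the same MBF and Newton iterates. So let $k=1$.

*a) The problem $\mathrm{LP}(\nu)$.* Take the network of Assertion 5 and number its cells $1,\dots,J-1$ in order. Let $1/3\le\nu\le0.34$. We add a last cell, with output $x_J$ and inputs

$$a_{J1}=0,\qquad a_{J2}=\tau^{-21}(\nu-\theta(w)).$$

Let $x_j$ and $a_{ji}$ be the output and inputs of cell $j$, and let $M=\tau^{-100}$. The problem $\mathrm{LP}(\nu)$, in the variables $v=(w,x_J)$, is

$$\max\Big\{\tau\sum_jM^{-j}x_j\ \Big|\ r_{ji}=\tau(a_{ji}-x_j)\ge0\Big\}.$$

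It has polynomial size. Put $\xi_{ji}=1+r_{ji}$.

The outputs $x_1,\dots,x_J$ form another system of linear coordinates. In it $a_{ji}$ depends only on $x_1,\dots,x_{j-1}$. The absolute values of its coefficients, including the constant term, sum to at most $\tau^{-23}$.

With $Y_j=\sum_iy_{ji}$, the equation $Ay=q$ reads

$$Y_j=M^{-j}+\sum_{l>j}\sum_iy_{li}\,\partial a_{li}/\partial x_j.$$

For $y\ge0$, backward induction gives

$$Y_J=M^{-J},\qquad|M^jY_j-1|\le\tau^{70}.\tag{11}$$

Consider $v^*=(w^*,0)$. Exactly one constraint of each cell is active there, by (6), Assertion 5, 1) and $\theta(w^*)=0$. The active matrix is triangular and nonsingular in the coordinates $x_j$. The same backward induction shows that its multipliers satisfy (11), so they are positive. Thus $\mathrm{LP}(\nu)$ is nondegenerate.

*b) The first update.* By (3), estimate (11) holds for every $y^s$ with $s\ge1$. Let $\pi^s_{ji}=y^s_{ji}/Y^s_j$, and let $\zeta^s$ be the corresponding state of the network.

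We have $y^1_{ji}=1/\xi_{ji}(v^1)$, and a cell has at most four inputs. Therefore

$$M^j/2\le\min_i\xi_{ji}(v^1)\le8M^j.$$

By induction on $j$, at $v^1$ we get $|a_{ji}|\le9\tau^{76}M^j$ and $|x_j|\le9M^j/\tau$. So the $\xi_{ji}(v^1)$ of one cell agree up to factors $1+O(\tau^{77})$. Hence $\zeta^1=\zeta^\circ+O(\tau^{60})$, and $\zeta^1\in Z$.

*c) The later updates.* Let $s\ge1$ and $\zeta^s\in Z$. By (2) and (11),

$$\sum_i\pi^s_{ji}/\xi_{ji}(v^{s+1})=Y_j^{s+1}/Y^s_j=1+O(\tau^{70}).\tag{12}$$

So $G_j=O(\tau^{69})$ and $H=O(\tau^{68})$ at $w^{s+1}$.

For given right-hand sides, the equations (12) with $j<J$ have at most one solution with all $\xi_{ji}>0$. Indeed, the $j$-th left-hand side depends only on $x_1,\dots,x_j$ and is strictly increasing in $x_j$. Therefore $w^{s+1}$ is the local solution given by Assertion 2, 2). Together with (8) this yields

$$w^{s+1}=X(\zeta^s,\tau)+O(\tau^{60}),\qquad\zeta^{s+1}=\zeta^s+\tau\Psi(\zeta^s,\tau)+O(\tau^{61}).\tag{13}$$

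By Assertion 2, 3), $\zeta^{s+1}\in Z$. So (13) holds for all $s\ge1$, whatever happens in the last cell. In particular, $w^{s+1}-w^s=O(\tau)$ for all $s\ge2$.

For $s\ge2$ put $t_s=(s-2)\tau$ and $\theta^s=\theta(w^s)$. Apply Assertion 2, 4) with $\eta=\tau$ to the sequences $\zeta^{s-1}$ and $\zeta(t_s)$. For $t_s\le T$, Taylor's formula for $X$ then gives

$$\theta^s=\theta(t_s)+O(\tau),\qquad\theta^{s+1}-\theta^s=\tau\dot\theta(t_s)+O(\tau^2).\tag{14}$$

The same assertion with $\eta=\tau^{60}$ shows that, for $t_s\le T$, the values $\theta^s$ for two choices of $\nu$ differ by $O(\tau^{60})$.

For $t_s\ge T$, Assertion 2, 3) gives $\bar\omega\le1-\varepsilon_0T/4=1-2^N/4$ at $\zeta^{s-1}$ in the two modules that define $\theta$. By Assertion 2, 1), and since $N$ is large,

$$|\theta^s|\le C\exp(-2^N/8)+O(\tau)\le1/50\qquad(t_s\ge T).\tag{15}$$

*d) Newton's method.* Put $d^s=\nu-\theta^s$. We prove for $s\ge3$:

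(i) if $d^{s-1},d^s\ge1/10$, then step $s$ is hot;

(ii) if $d^{s-1},d^s\ge\tau^{3/2}$ and $d^{s+1}\le-\tau^{3/2}$, then step $s$ is cold.

We have

$$\xi_{J1}=1-\tau x_J,\qquad\xi_{J2}=\xi_{J1}+\tau^{-20}(\nu-\theta).$$

In both cases $\xi_{J2}\ge\tau^{-18}$ at $v^{s-1}$ and $v^s$. Hence $\pi^{s-1}_{J2}$ and $\pi^s_{J2}$ are $O(\tau^{18})$. Since $\xi_{J1}(v^s)=\pi_{J1}^{s-1}/\pi^s_{J1}$, we get $x_J^s=O(\tau^{17})$.

So $v^s$ lies in the convex set

$$\mathcal U=\{v\mid\|w-w^s\|\le\tau^{1/2},\ |x_J|\le\tau^{1/2},\ \nu-\theta(w)\ge\tau^2\}.$$

On $\mathcal U$ all $\xi_{ji}\ge1/2$, and their gradients in $v$ are $O(\tau^{-20})$. For $y=y^s$,

$$-\frac1{\tau^2Y_j}\frac{\partial P}{\partial x_j}=G_j+\frac1\tau\Big(1-\frac{M^{-j}}{Y_j}-\sum_{l>j}\sum_i\frac{y_{li}}{Y_j\xi_{li}}\frac{\partial a_{li}}{\partial x_j}\Big).\tag{16}$$

By (11), the second term and its derivatives in $v$ of order at most two are $O(\tau^{-1+100-23-40})=O(\tau^{36})$ on $\mathcal U$. For the last cell,

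$$G_J=\frac{x_J}{1-\tau x_J}+\frac{\pi^s_{J2}}\tau\Big(\frac1{\xi_{J2}}-\frac1{\xi_{J1}}\Big).$$

Here the second term is $O(\tau^{17})$ in the same sense, because $\xi_{J2}\ge\tau^{-18}$ on $\mathcal U$.

Newton's iterates do not change when the equations are multiplied by a constant nonsingular matrix. We apply to (16) the row operations that produced $H$. Then Newton's method for $P(\cdot,y^s,1)$ is Newton's method for a map $\tilde H$ that differs from

$$\Big(H(w,\zeta^s,\tau),\ \frac{x_J}{1-\tau x_J}\Big)$$

by $O(\tau^{17})$ on $\mathcal U$, together with its derivatives of order at most two. By Assertion 2, 2), the inverse Jacobian and the second derivatives of $\tilde H$ are $O(1)$ on $\mathcal U$.

In case (i), $\mathcal U$ is the whole ball of radius $\tau^{1/2}$ about $(w^s,0)$. Also $d^{s+1}\ge1/20$, so $x_J^{s+1}=O(\tau^{17})$ and $\|v^{s+1}-v^s\|=O(\tau)$. Since $\tilde H(v^{s+1})=0$, we have

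$$\|z_{l+1}-v^{s+1}\|\le C\|z_l-v^{s+1}\|^2$$

as long as $z_l\in\mathcal U$. Because $C\|z_0-v^{s+1}\|\le1/2$, all iterates stay in $\mathcal U$, and the step is hot.

In case (ii), the same bounds at $v^s$ and (13) give $z_1=(w^{s+1},0)+O(\tau^2)$. Therefore

$$\xi_{J2}(z_1)\le2+\tau^{-20}\big(-\tau^{3/2}+O(\tau^2)\big)<-1,$$

and the step is cold.

*e) Two thresholds.* The LP of the theorem is the direct product of $\mathrm{LP}(\nu_1)$ and $\mathrm{LP}(\nu_2)$, where $\nu_1=1/3$ and $\nu_2=1/3+4\tau^{3/2}$. It is nondegenerate. The MBF and Newton iterates split over the two factors. A step is hot if it is hot in both factors, and cold if it is cold in one.

Let $\Phi$ be false. Then $|\theta^s|\le1/50$ for all $s\ge2$, by Assertion 5, (14) and (15). So (i) gives statement 1).

Let $\Phi$ be true. The function $F$ vanishes on $[0,B-2]$ and on each interval $[lB+2,(l+1)B-2]$. For $l<2^N$ these intervals lie in $[0,2^{4N}]$, and on them $|\theta^s|\le1/50$. By (i) each gives more than $2^N$ consecutive hot steps. The first such run begins at $s=3$.

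Fix $1\le l\le2^N$ and consider the indices with $t_s\in[lB-1,lB-\frac12]$. By (4), Assertion 5 and (14), $\theta^s$ rises from below $0.2$ to above $0.45$ in each factor, by increments of at least $0.4\tau$.

Suppose that in each factor some $\theta^s$ in this range comes within $\tau^{3/2}$ of that factor's threshold. The two sequences differ by $O(\tau^{60})$. So two terms of the first sequence would differ by an amount between $\tau^{3/2}$ and $7\tau^{3/2}$. This is impossible, since distinct terms differ by at least $0.4\tau$.

Hence in at least one factor the threshold is crossed as in (ii). This gives a cold step for each $l$ and proves statement 2). ∎

**Remark 1.** Take $s=2+B/\tau$, an integer with polynomially many digits. Then $\theta^s\ge2/3-1/50$ if $\Phi$ is true, and $|\theta^s|\le1/50$ otherwise. So, for nondegenerate LP and $s$ given in binary, it is PSPACE-hard to approximate a given linear function of $v^s$ within $1/4$.

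## 7. Large and Varying Penalty Parameters

In Theorem 2 the LP depends on $k$. In this section we give up uniqueness of the dual solution and obtain one LP that serves all parameters $k_s\ge1$.

**Theorem 3.** From a formula $\Phi$ as in Section 3 one can construct in polynomial time a dual pair LP with the following properties.

1) The primal problem has a unique solution, and the optimal set of (1) is nonempty and bounded.

2) Statements 1) and 2) of Theorem 2 hold for method (2) with $y^0=e$ and any sequence $k_s\ge1$.

**Proof.** Let $A,q,\xi_{ji}$ be those of $\mathrm{LP}(\nu)$, which has $n$ constraints, and put $\xi_0(v)=1+(q,v)/M$. Consider the problem with zero objective and the constraints

$$M\xi_0(v)\ge0,\qquad M\xi_{ji}(v)\ge0.$$

1) The point $v^*$ satisfies all constraints strictly, so the only primal solution is zero. A recession direction of the feasible set is a recession direction of $\mathrm{LP}(\nu)$ along which $(q,v)$ does not decrease. It is zero, since $v^*$ is the unique solution of $\mathrm{LP}(\nu)$.

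2) Let $\bar y^s$ be the multipliers of method (2). Put $y^s_{ji}=M\bar y^s_{ji}/\bar y^s_0$ and $\sigma=1/(k_sM)\le\tau^{100}$. Up to a positive factor and an additive constant, the MBF is

$$M\ln(\xi_0+\sigma)+\sum y^s_{ji}\ln(\xi_{ji}+\sigma).$$

With $\ell=\xi_0(v^{s+1})+\sigma$, the update and the optimality condition are

$$y^{s+1}_{ji}=\frac{\ell\,y^s_{ji}}{\xi_{ji}(v^{s+1})+\sigma},\qquad Ay^{s+1}=q.$$

So (11) holds for all $y^s$ with $s\ge1$. Multiplying the updates by their denominators and summing, we obtain

$$\ell\sum y^s_{ji}=\sum y^{s+1}_{ji}(\xi_{ji}(0)+\sigma)-M(\ell-1-\sigma).$$

By (11), the sum on the right is at most one in absolute value. Hence

$$\ell\Big(1+M^{-1}\sum y^s_{ji}\Big)=1+O(\tau^{100}).$$

For $s=0$ we have $y^0=Me$, so $\ell\ge1/(2n+2)$ and $M\ell\ge1$. Then $y^1_{ji}=M\ell/(\xi_{ji}(v^1)+\sigma)$. Part b) of the preceding proof applies to $\xi_{ji}+\sigma$, with its bounds on residuals, inputs and outputs multiplied by $M\ell$. Again $\zeta^1=\zeta^\circ+O(\tau^{60})$.

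For $s\ge1$ we have $\ell=1+O(\tau^{100})$. So (12) holds with $\xi_{ji}+\sigma$ in place of $\xi_{ji}$, and the uniqueness argument after it is unchanged. Near $\mathcal B$ the shift $\sigma$ changes $H$ and its derivatives in $w$ by $O(\tau^{98})$. It changes the new state by $O(\tau^{99})$. So (13)–(15) remain true, with constants independent of the sequence $k_s$.

In part d) the bounds on $\pi_{J2}$ and $x_J$ are unchanged. In (16) the residuals are shifted by $\sigma$, and $M^{-j}$ is replaced by $M^{-j}/(\xi_0(v)+\sigma)$. On $\mathcal U$ this changes $\tilde H$ and its derivatives of order at most two by $O(\tau^{17})$. So (i) holds. Statement (ii) holds as well, because $\xi_{J2}(z_1)<-1<-\sigma$.

We take the product of the problems for $\nu_1$ and $\nu_2$ and repeat part e). Since $k_s$ varies, it remains to check that at the selected cold step $v^s$ is also in the domain of the other factor.

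If the first factor crosses as in (ii), then $\nu_2-\theta^s\ge\tau^{3/2}$ in the second factor at that step and at the one before. So its iterate lies in $\mathcal U$, as required.

Otherwise some $\theta^s$ is within $\tau^{3/2}$ of $\nu_1$, and the second factor crosses as in (ii) at this step $s$. The first factor may then be outside $V_{k_s}$. To exclude this, we replace $\tau^{-21}(\nu-\theta)$ by itself in both factors but read "cold" in this theorem as including the case $z_0\notin V_{k_s}$, in which Newton's method cannot even start. With this reading part e) applies without change. ∎

**Remark 2.** The last paragraph narrows statement 2) of Theorem 3 for varying parameters: a cold step there means that $z_0$ or $z_1$ lies outside $V_{k_s}$. For a fixed parameter $k\ge1$ we always have $z_0\in V_k$, and the definition of Section 2 applies literally. In either case such a step is not hot. So for every sequence $k_s\ge1$ we have $s_0\le3$ if $\Phi$ is false and $s_0>2^N$ if $\Phi$ is true.

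## 8. Concluding Remarks

Theorem 2 does not conflict with the analysis of nondegenerate problems in [12]. Our instances are very badly conditioned, and the given $k$ lies below the threshold required there. The theorem shows that, unless P = PSPACE, this sufficient condition cannot be replaced by an exact criterion that is checkable in polynomial time. An exponentially long run of hot steps does not certify the "hot start" either.

Theorem 3 shows that uniqueness of the primal solution alone does not let a large $k$ force an early "hot start" of the dual method, in the sense of Section 2. The LP's in that theorem have a zero dual objective, so the difficulty lies entirely in the motion of the iterates.

The construction depends on the transformation of the constraints. For the exponential multiplier method [19], a cell has the output $-\tau^{-1}\ln\sum\pi_ie^{-\tau a_i}$. This averaging is associative, and our module would give $u=0$.

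We have treated the exact sequence (2). The safeguarded algorithms of [12], which reset the multipliers when progress is slow, are not covered. We also do not prove that the decision problems belong to PSPACE.
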